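# The Price of Short Blocks and Short Delays in Multipath Multicast

Claude

*Autonomous unpublished manuscript*

***Abstract*—Güven, La, Shayman and Bhattacharjee spread a multicast session over $N$ overlay trees at receiver-specific rates, and rely on a source code to make these rates usable. We bound the overhead that remains when the code is ideal. Links are lossless, packets are indivisible and may be large, and only the source codes. For blocks of $K$ packets, the worst-case relative overhead is exactly $(N-2)/(2K)$. Every zero-error code with decoding delay $T$, including nonlinear codes with unbounded memory, has worst-case overhead at least $(N-2)/(6T-4)$. Block codes are therefore optimal within a factor of three. For sessions with at most $D$ receivers we give an upper bound for block codes. It is tight, up to constant factors and one packet per block, for all $K\le\min(N,D)$ and for at least half of all block lengths.**

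## I. Introduction

A multicast session can avoid congested links by using several trees. The most flexible of the three models of Güven, La, Shayman and Bhattacharjee [7], called NM-III, lets each receiver draw its own rate from each tree. A link of a tree is charged only for the largest rate downstream of it. The source applies a Fountain code to blocks of $K$ packets, so a receiver need only collect enough distinct packets.

That paper observes that the source buffer limits $K$. It models the resulting cost by an extra rate $\epsilon^s$, which it attributes to the inefficiency of the code and sets to zero in its simulations. We ask how small this term can be made. The difficulty is that a receiver needs enough packets from *every* block, whereas its rates are only averages. Rounding the rates for one receiver also affects the receivers that share links with it.

The closest earlier results concern integrality gaps, whose connection with coding gain goes back to Agarwal and Charikar [1]. Lovász [9] bounded the gap for vertex cover in $N$-partite hypergraphs by $N/2$, and Aharoni, Holzman and Krivelevich [2] showed that this is tight. Mizutani [14] recently extended the factor $N/2$ to monotone submodular costs and arbitrary integer demands. In our setting these results settle $K=1$, but their guarantee does not improve with $K$. With $D$ receivers, randomized rounding of covering programs gives an excess of $O(\ln D+\sqrt{K\ln D})$ packets per block [8], [17]. Colorful vector balancing gives rounding error $O(\sqrt D)$ [3].

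An integrality gap does not constrain codes that have no blocks. Such a code can carry a shortfall forward and repair it later, at a different time for each receiver. The converses for streaming codes in [4], [11] derive a rate loss from erasures, and there are none here.

We prove three results, for lossless links, indivisible packets and coding at the source.

1. The worst-case overhead of block codes of length $K$ is exactly $(N-2)/(2K)$ (Theorem 1).
2. The worst-case overhead of arbitrary zero-error codes with delay $T$ lies between $(N-2)/(6T-4)$ and $(N-2)/(2T)$ (Theorem 2). Thus, for $N\ge3$, no delay realizes the loads of NM-III on all networks. Coming within a factor $1+\epsilon$, for small $\epsilon$, takes delay $\Theta(N/\epsilon)$.
3. With at most $D$ receivers and $m=\min(N,K)$, an excess of $O(\min\{N,\ \ln D+\sqrt{m\ln(1+D/m)}\})$ packets per block suffices. Up to one packet, this order is necessary for all $K\le\min(N,D)$ and for at least half of all $K$ (Theorem 3).

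The lower bound in Theorem 2 is the main result. Its proof uses a fictitious receiver that changes identity at every message, and a matroid argument that combines many such receivers in one matching.

Section II fixes the model, and Section III describes the schedule behind all the upper bounds. Section IV states the theorems, and Section V comments on implementation. The longer proofs are in the appendices.

## II. Background & Set-up

### A. Overlay trees and link loads

Consider one session of unit rate with $N\ge2$ overlay nodes. By *tree* $o$ we mean the path from the source to overlay node $o$, followed by the multicast tree of $o$. Each edge of a tree occupies a network link, and several edges may occupy the same link. Let $\mathcal D_e$ be the set of receivers below edge $e$.

A *rate assignment* is an array $x=(x_{o,d})\ge0$ with $\sum_o x_{o,d}=1$ for every receiver $d$. The NM-III load of link $l$ [7, eq. (3)] is

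$$x^l=\sum_{o=1}^N\ \sum_{e\text{ in tree }o\text{ on }l}\ \max_{d\in\mathcal D_e}x_{o,d}. \tag{1}$$

We use the same notation for any nonnegative array. We allow zero rates, whereas [7] imposes an arbitrarily small positive floor. Corollary 1 below holds with such a floor as well.

### B. Codes and their overhead

Messages $W_1,\dots,W_n$ take arbitrary values in a finite alphabet $\mathcal A$ with $|\mathcal A|\ge2$. A *code* is a finite set of packets. Each packet carries one symbol of $\mathcal A$, computed by the source, along a nonempty rooted subtree of one of the trees. Routes and sending times do not depend on the messages. We consider two classes.

- In a *block code of length $K$*, we have $n=K$, and every receiver recovers all messages from the packets that reach it. The code is applied to successive blocks.
- In a *code with delay $T$*, the horizon $n$ is arbitrary. Each packet $p$ is sent in a slot $s(p)\in\{1,\dots,n+T-1\}$ and depends only on the $W_t$ with $t\le s(p)$. Every receiver recovers $W_t$ from the packets that reach it and are sent by slot $t+T-1$.

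Repeating a block code of length $T$ gives a code with delay $T$. The designer may choose the alphabet. To allow time sharing, the code may also be drawn from a finite list by randomness that is known to everyone and independent of the messages.

The load $y^l$ of a code is the expected number of packet traversals of link $l$, divided by $n$.

*Definition 1:* A code *realizes $x$ with overhead* $\epsilon\ge0$ if $y^l\le(1+\epsilon)x^l$ for every link. Take the infimum of $\epsilon$ over block codes of length $K$, and then the supremum over all networks with $N$ trees and all rate assignments. We call the result $\epsilon_B(N,K)$. Restricting to at most $D$ receivers defines $\epsilon_B(N,K,D)$. Using codes with delay $T$ in place of block codes defines $\epsilon_S(N,T)$.

## III. The Proposed Schedule

Call an array $z=(z_{o,d})$ of nonnegative integers *feasible* if $\sum_o z_{o,d}\ge K$ for every $d$.

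*Lemma 1:* Every block code of length $K$ satisfies $y^l\ge \mathbf E[z^l]/K$ for all $l$, for some random feasible array $z$. Conversely, for every random feasible array taking finitely many values, some block code has $y^l=\mathbf E[z^l]/K$ for all $l$.

*Proof:* Let $z_{o,d}$ count the packets of tree $o$ that reach $d$. Decoding requires at least $K$ packets, and an edge $e$ of tree $o$ carries at least $\max_{d\in\mathcal D_e}z_{o,d}$ packets.

For the converse, use distinct symbols of a Reed–Solomon code of dimension $K$ over a large enough field. Send the $i$-th packet of tree $o$ to the receivers with $z_{o,d}\ge i$. ■

Our schedule scales the rates by a number $M\ge K$ and rounds them with one random offset per tree:

$$z_{o,d}=\lfloor Mx_{o,d}+\tau_o\rfloor . \tag{2}$$

*Lemma 2:* Suppose that each $\tau_o$ is uniform on $[0,1)$ and that (2) is feasible with probability 1. Then a block code of length $K$ realizes $x$ with overhead $(M-K)/K$.

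*Proof:* The map $v\mapsto\lfloor Mv+\tau_o\rfloor$ is nondecreasing, so it commutes with the maxima in (1). Its expectation is $Mv$. Hence $\mathbf E[z^l]=Mx^l$, and Lemma 1 applies. ■

The loads depend only on the marginal distributions of the offsets. We are free to choose their joint distribution so as to make (2) feasible.

## IV. Bounds on the Overhead

### A. Block code case

*Theorem 1:* For all $N\ge2$ and $K\ge1$,

$$\epsilon_B(N,K)=\frac{N-2}{2K}.$$

*Proof:* See Appendix I. ■

In the worst case, two trees are free and each further tree costs half a packet per block. The upper bound uses a continuous form of Lovász's coupling [9]. The lower bound uses a network version of the example in [2].

Optimizing the rates afresh for the code does not remove the loss. We state this for the cost function used in the experiments of [7].

*Corollary 1:* Let $N\ge3$, and let a load $y$ on link $l$ cost $(y/c^l)^2$. Consider the ratio of the least cost of a block code of length $K$ to the optimal cost under NM-III. Its supremum over networks with $N$ trees and capacities $c^l>0$ is $\bigl(1+\frac{N-2}{2K}\bigr)^2$.

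*Proof:* See Appendix I. ■

### B. General code case

A code with delay $T$ may be nonlinear and time varying, and it may remember the entire past. Our model also lets it send arbitrary bursts, which arrive instantly. These freedoms reduce the worst-case overhead by at most a factor of three.

*Theorem 2:* For all $N\ge2$ and $T\ge1$,

$$\frac{N-2}{6T-4}\ \le\ \epsilon_S(N,T)\ \le\ \frac{N-2}{2T}.$$

*Proof:* The upper bound follows from Theorem 1. The lower bound is proved in Appendix II. ■

### C. Bounded number of receivers

The preceding lower bounds are approached as the number of receivers grows. For $D\ge2$ receivers, define

$$\psi(k)=\sqrt{k\ln(1+D/k)},\qquad \Phi=\min\bigl\{N,\ \ln D+\psi(\min(N,K))\bigr\}.$$

*Theorem 3:* There are absolute constants $c,C>0$ such that the following hold for all $N,D\ge2$.

(a) $K\epsilon_B(N,K,D)\le C\Phi$ for every $K$.

(b) $K\epsilon_B(N,K,D)\ge c\Phi-1$ for every $K\le\min(N,D)$. It also holds for a set of $K$ of density at least $1/2$, which depends on $N$ and $D$.

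(c) $\epsilon_B(N,K,D)=0$ whenever $K$ is a multiple of a certain positive integer depending only on $N$ and $D$.

*Proof:* See Appendix III. ■

Part (c) shows that (b) cannot be extended to every block length. The bound in (a) can be of smaller order than both rounding bounds quoted in Section I. For $K\approx D/\ln D$, those are of order $\sqrt D$, while $\Phi=O(\sqrt{D\ln\ln D/\ln D})$.

## V. Implementation Issues

Under (2), routers need no list of intended receivers for each packet. The source labels the $i$-th packet of tree $o$ with the number $(i-\tau_o)/M$. A router copies the packet to a branch exactly when the label is at most the rate assigned to that branch.

The offsets used for Theorem 1 do not depend on $x$, so the rates may change between blocks. Since loads add, the upper bounds extend to many sessions coded separately. For the three trees per session simulated in [7], an ideal code needs only half an extra packet per block.

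## VI. Conclusion

With three or more trees, the loads of NM-III cannot in general be realized at bounded delay by coding at the source. We found the exact worst-case overhead of block codes, and showed that no code with the same delay improves it by more than a factor of three. The exact value of $\epsilon_S(N,T)$ for $N\ge3$ and $T\ge2$ remains open. We also do not know whether Theorem 2 survives when routers may recode packets.

## Appendix I: Proofs of Theorem 1 and Corollary 1

*Upper bound.* Let $U$ be uniform on $[0,1)$, and write $\{\cdot\}$ for the fractional part. The pair $(U,1-U)$ has sum $1$, and the triple $(U,\{U+\frac12\},1-\{2U\})$ has sum $3/2$. All their entries are uniform. Splitting the trees into pairs and at most one triple gives uniform offsets with $\sum_o\tau_o=N/2$.

Take $M=K-1+N/2$. For every receiver $d$,

$$\sum_o\lfloor Mx_{o,d}+\tau_o\rfloor>M+N/2-N=K-1 .$$

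Thus (2) is feasible, and Lemma 2 gives overhead $(N-2)/(2K)$.

*The network $G_q$.* Fix an integer $q\ge1$. Tree $o$ contains a path that leaves the source along edges $(o,q),(o,q-1),\dots,(o,0)$, in this order. The receivers are the vectors $j=(j_1,\dots,j_N)$ of nonnegative integers with sum $q$. In tree $o$, receiver $j$ is attached by its own edge to the far end of $(o,j_o)$. All edges occupy distinct links. Put $x_{o,j}=j_o/q$, so that $(o,i)$ has load $i/q$.

Suppose that a code for $n$ messages realizes $x$ with overhead $\epsilon$, and put $\Lambda=1+\epsilon$. The *level* $u(p)$ of a packet in tree $o$ is the least $i$ such that it crosses $(o,i)$. The packet can reach $j$ only if $u(p)\le j_o$.

Let $Y_o(i)$ count the packets of tree $o$ with level at most $i$. These are exactly the packets that cross $(o,i)$, so

$$\mathbf E\,Y_o(i)\le\Lambda n\,i/q,\qquad 0\le i\le q. \tag{3}$$

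In particular, with probability 1 no packet has level $0$.

*Lemma 3:* Let $u$ be a nonnegative integer random variable and let $\gamma\ge1$. If $P(u\le i)\le\gamma i/q$ for $0\le i\le q$, then $\mathbf Eu\ge q/(2\gamma)$.

*Proof:* We have $\mathbf Eu\ge\sum_{i=0}^q(1-\gamma i/q)^+\ge\int_0^q(1-\gamma v/q)^+dv=q/(2\gamma)$. ■

*Lower bound.* Consider a block code on $G_q$, so that $n=K$. List the levels in tree $o$ as $u_{o,1}\le u_{o,2}\le\cdots$, and pad the list with the value $q+1$. For $1\le k\le K$,

$$u_{1,k}+u_{2,K+1-k}+\sum_{o\ge3}u_{o,1}\le q+N-1. \tag{4}$$

Otherwise, subtracting $1$ from each of these $N$ terms gives a nonnegative integer vector with sum at least $q$. Some receiver is coordinatewise at most this vector. It gets at most $(k-1)+(K-k)<K$ packets and cannot decode.

Choose $k$ uniformly and independently of the code. By (3), Lemma 3 applies to the first two terms of (4) with $\gamma=\Lambda$, and to the others with $\gamma=\Lambda K$. Therefore

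$$\frac q\Lambda\Bigl(1+\frac{N-2}{2K}\Bigr)\le q+N-1 .$$

Letting $q\to\infty$ proves Theorem 1. ■

*Proof of Corollary 1.* For the upper bound, apply the schedule above to an optimal assignment.

For the lower bound, fix $1\le\lambda<1+\frac{N-2}{2K}$. Let $\mathcal Y$ be the set of vectors that dominate the load vector of some block code of length $K$ on $G_q$. Feasible arrays may be truncated at $K$. By Lemma 1, $\mathcal Y$ is therefore a polytope plus the nonnegative orthant, and is closed and convex.

For large $q$, the vector $(\lambda x^l)_l$ lies outside $\mathcal Y$. This remains true after mixing $x$ with a small multiple of the uniform assignment, so we may assume that all rates and loads are positive. Strict separation gives weights $\alpha_l\ge0$ with

$$\min_{y\in\mathcal Y}\sum_l\alpha_ly^l>\lambda\sum_l\alpha_lx^l.$$

Increase the weights slightly so that all are positive, and put $c^l=\sqrt{x^l/\alpha_l}$. By the Cauchy–Schwarz inequality, every $y\in\mathcal Y$ satisfies

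$$\sum_l\Bigl(\frac{y^l}{c^l}\Bigr)^2\ge\frac{(\sum_l\alpha_ly^l)^2}{\sum_l\alpha_lx^l}\ge\lambda^2\sum_l\alpha_lx^l=\lambda^2\sum_l\Bigl(\frac{x^l}{c^l}\Bigr)^2 .$$

The last sum is at least the optimal cost under NM-III. ■

## Appendix II: Proof of Theorem 2

Call the slots $t,\dots,t+T-1$ the *window* of message $t$. The following lemma uses successive decoding, as is usual for streaming codes [4], [11]. It allows a different receiver for each message.

*Lemma 4:* Fix a deterministic code with delay $T$ and any receivers $d(1),\dots,d(n)$. Let $\Gamma(t)$ be the set of packets that are sent in the window of $t$ and reach $d(t)$. Then $\Gamma(1),\dots,\Gamma(n)$ have distinct representatives.

*Proof:* Let $I\subseteq\{1,\dots,n\}$, and fix the messages outside $I$. We claim that the contents of the packets in $\Gamma(I)=\bigcup_{t\in I}\Gamma(t)$ determine the messages in $I$.

Take $t\in I$ in increasing order. Once $W_1,\dots,W_{t-1}$ are known, so are all packets sent before slot $t$. Together with $\Gamma(t)$, these include everything that $d(t)$ uses to recover $W_t$. This proves the claim.

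It follows that $|\mathcal A|^{|I|}\le|\mathcal A|^{|\Gamma(I)|}$. Hence $|\Gamma(I)|\ge|I|$, and Hall's theorem applies. ■

Now take a code with delay $T$ that realizes $x$ on $G_q$ with overhead $\Lambda-1$. In Steps 1–3 we fix an outcome of its randomness in which no packet has level $0$.

*Step 1: Silent rates.* For $o\ge3$, let $b_o(t)+1$ be the least level among the packets of tree $o$ in the window of $t$. Here and below, the least level of an empty set is $q+1$. A receiver with $j_o\le b_o(t)$ gets nothing from tree $o$ in this window. Put

$$\rho(t)=q-\sum_{o\ge3}b_o(t).$$

If $\rho(t)\le0$, some receiver has $j_1=j_2=0$ and $j_o\le b_o(t)$ for all $o\ge3$. It gets no packet in the window of $t$, contrary to Lemma 4. Thus $1\le\rho(t)\le q$.

For a packet $p$ of tree 2, define

$$v(p)=1-u(p)+\max\{\rho(t):\ s(p)\text{ is in the window of }t\}.$$

For $\theta\in\{0,\dots,q\}$, let $P_\theta$ be the set of packets of tree 2 with $v(p)>\theta$.

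*Step 2: One matching for all $\theta$.* Call a set of packets *matchable* if its members can be assigned to distinct messages so that each is sent in the window of its message. The matchable sets are the independent sets of a transversal matroid [6].

Fix $\theta$, and apply Lemma 4 to the receivers

$$d(t)=\bigl(\min(\theta,\rho(t)),\ (\rho(t)-\theta)^+,\ b_3(t),\dots,b_N(t)\bigr).$$

No representative comes from a tree $o\ge3$. At most $Y_1(\theta)$ come from tree 1. A representative $p\in\Gamma(t)$ from tree 2 has $1\le u(p)\le\rho(t)-\theta$, and so lies in $P_\theta$. Hence

$$\operatorname{rank}(P_\theta)\ge n-Y_1(\theta).$$

In particular, $P_0$ has rank $n$.

The sets $P_q\subseteq\dots\subseteq P_0$ are nested. Choose a basis of $P_q$ and extend it successively to a basis $B$ of $P_0$. Then $|B\cap P_\theta|=\operatorname{rank}(P_\theta)$ for every $\theta$. Write $B=\{p_1,\dots,p_n\}$, where $p_t$ is sent in the window of $t$. For $0\le i\le q$ we obtain

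$$\#\{t:v(p_t)\le i\}\le Y_1(i),\qquad \#\{t:u(p_t)\le i\}\le Y_2(i). \tag{5}$$

The first count equals $n-|B\cap P_i|$. The second bound holds because the $p_t$ are distinct packets of tree 2. Also $v(p_t)\ge1$ for every $t$.

*Step 3: An analogue of (4).* For $o\ge3$, let $A_o(t)$ be the least level among the packets of tree $o$ sent in slots $t-T+1,\dots,t+2T-2$. A packet falls in this range for at most $3T-2$ values of $t$. Therefore

$$\#\{t:A_o(t)\le i\}\le(3T-2)\,Y_o(i),\qquad 0\le i\le q. \tag{6}$$

Let $t'$ attain the maximum in the definition of $v(p_t)$. The windows of $t$ and $t'$ both contain $s(p_t)$, so the window of $t'$ lies within the range above. Hence $A_o(t)\le b_o(t')+1$. Since $v(p_t)+u(p_t)=\rho(t')+1$, we get

$$v(p_t)+u(p_t)+\sum_{o\ge3}A_o(t)\le q+N-1. \tag{7}$$

*Step 4: Averaging.* Take expectations in (7) over the code and over a uniform $t\in\{1,\dots,n\}$. By (3) and (5), Lemma 3 applies to the first two terms with $\gamma=\Lambda$. By (3) and (6), it applies to each remaining term with $\gamma=(3T-2)\Lambda$. Thus

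$$\frac q\Lambda\Bigl(1+\frac{N-2}{2(3T-2)}\Bigr)\le q+N-1 .$$

This holds for every horizon and every alphabet. Letting $q\to\infty$ completes the proof. ■

## Appendix III: Proof of Theorem 3

All implied constants are absolute. The function $\psi$ is increasing, is at most $\sqrt D$, and satisfies $\psi(ak)\le\sqrt a\,\psi(k)$ for $a\ge1$. For a vector $z$ and a set $S$ of coordinates, write $z(S)=\sum_{o\in S}z_o$. We use two lemmas, which are proved in Appendix IV by standard methods of discrepancy theory.

*Lemma 5:* There is a constant $C_1$ with the following property. For any $k\ge1$ and any finite sets $R_1,\dots,R_D$ of size at most $k$, some $\pm1$ coloring $\chi$ of the ground set has $|\chi(R_d)|\le C_1\psi(k)$ for all $d$.

*Lemma 6:* There are a constant $c_2>0$ and an integer $C_2\ge2$ with the following property. For integers $1\le r\le h$, there is a family $\mathcal S$ of at most $hC_2^r$ subsets of $\{1,\dots,2h\}$, each of size $h$, such that every $z\in\mathbb R^{2h}$ with mean $\bar z$ satisfies

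$$\min_{S\in\mathcal S}z(S)\le h\bar z-c_2\sqrt{r/h}\,\sum_o|z_o-\bar z| .$$

### A. Proof of (a)

We choose the offsets one binary digit at a time, following the rounding method of [10]. Random sign flips keep the digits unbiased, as in [5].

Put $m=\min(N,K)$ and $\zeta=C_3(\ln D+\psi(m))$, where $C_3$ is a large constant. Let $M=K+\zeta$ and $\mu=\min(N,M)$. Since $\mu\le m+\zeta$,

$$\psi(\mu)^2\le\psi(m)^2+2\zeta\ln D\le\zeta^2\bigl(C_3^{-2}+2C_3^{-1}\bigr).$$

We can therefore fix $C_3$ so that

$$1+4C_1\psi(\mu)\le\zeta. \tag{8}$$

Choose $J$ with $2^J\ge N$, and let the $\tau^J_o$ be uniform on $[0,1)$. We construct $\tau^{J-1},\dots,\tau^0$ in turn. Write

$$a^j_{o,d}=\lfloor2^jMx_{o,d}+\tau^j_o\rfloor,\qquad Z^j_d=2^{-j}\sum_oa^j_{o,d}.$$

Initially $|Z^J_d-M|\le1$.

Given $\tau^j$, let $R_d=\{o:a^j_{o,d}\text{ is odd}\}$. Take a coloring of $\{1,\dots,N\}$ that minimizes the largest imbalance on these sets. Multiply the whole coloring by a fresh fair sign, and call the result $\chi$. Put

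$$\beta_o=(1+\chi_o)/2,\qquad \tau_o^{j-1}=(\tau_o^j+\beta_o)/2.$$

Each $\beta_o$ is a fair bit independent of $\tau_o^j$, so $\tau^{j-1}_o$ is again uniform. Moreover $a^{j-1}_{o,d}=\lfloor(a^j_{o,d}+\beta_o)/2\rfloor$, which gives

$$Z^{j-1}_d-Z^j_d=2^{-j}\chi(R_d).$$

If $Z^j_d\le2M$ for all $d$, then $|R_d|\le\min(N,2^{j+1}M)\le2^{j+1}\mu$. By Lemma 5, the step then changes each $Z_d$ by at most $C_12^{(1-j)/2}\psi(\mu)$. The sum of these bounds over $j\ge1$ is less than $4C_1\psi(\mu)$.

Downward induction and (8) now give $|Z^j_d-M|\le\zeta$, and hence $Z_d^j\le 2M$, at every stage. In particular $Z^0_d\ge K$. Lemma 2 with the offsets $\tau^0$ gives overhead $\zeta/K$. Together with Theorem 1, this proves (a).

### B. Proof of (b)

Write $\epsilon=\epsilon_B(N,K,D)$. We use combination networks [15] with a selected set of receivers.

Let $2h\le N$, and let the receivers be a family $\mathcal S$ of at most $D$ subsets of $\{1,\dots,2h\}$, each of size $h$. Each tree consists of a trunk edge followed by one edge to each receiver, all on distinct links. Put $x_{o,S}=1/h$ for $o\in S$, and $x_{o,S}=0$ otherwise.

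Suppose that a block code realizes $x$ with overhead $\epsilon'$, and let $z_o$ count its packets on trunk $o$. No packet crosses an edge of zero load, so $z(S)\ge K$ for all $S\in\mathcal S$. Also $\mathbf Ez_o\le(1+\epsilon')K/h$. It follows that

$$K\epsilon\ge\min\{h\bar z-K:\ z\in\mathbb Z_{\ge0}^{2h},\ z(S)\ge K\text{ for all }S\in\mathcal S\}. \tag{9}$$

First let $\mathcal S$ contain all sets of size $h$. Then $z$ has at most $h-1$ zero entries, so

$$K\epsilon\ge h/2-K\qquad\text{if }2h\le N\text{ and }4^h\le D. \tag{10}$$

Next we show that

$$K\epsilon=\Omega(\min\{h,\psi(h)\})\qquad\text{if }2h\le N,\ \ C_2h\le D,\ \ \{K/h\}\in[\tfrac18,\tfrac34]. \tag{11}$$

Take $\mathcal S$ from Lemma 6 with $r=\min\{h,\lfloor\log_{C_2}(D/h)\rfloor\}$. Every $z$ in (9) satisfies

$$h\bar z-K\ge c_2\sqrt{r/h}\,\sum_o|z_o-\bar z|\ge0.$$

If $h\bar z-K<h/8$, then $\bar z$ is at distance at least $1/8$ from every integer, so the sum is at least $h/4$. In every case, then, $h\bar z-K\ge\min\{h/8,\ c_2\sqrt{rh}/4\}$. This proves (11).

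To compare these bounds with $\Phi$, note that

$$\ln D=O(\psi(k))\qquad\text{if }1\le k\le D\text{ and }\psi(k)\le k. \tag{12}$$

Indeed, $\ln D\le\ln k+\psi(k)^2/k$ and $\psi(k)\ge\sqrt{k\ln2}$.

*Short blocks.* Let $K\le\min(N,D)$ and put $L=\min(N,\ln D)$. We use the estimate $\psi(K)\le\sqrt{2K\ln D}$.

If $L\ge16K$, then $\Phi\le2L$. Taking $h=\lfloor L/2\rfloor$ in (10) gives $K\epsilon\ge L/16$, as required.

If $L<16K$, then $\Phi=O(K)$, and (12) gives $\Phi=O(\min\{K,\psi(K)\})$. When $K\ge2(C_2+1)^2$, there is an integer $h$ with $C_2+\frac18\le K/h\le C_2+\frac34$. It satisfies the conditions of (11), and $h=\Omega(K)$. Hence $K\epsilon=\Omega(\Phi)$. For smaller $K$ we have $\Phi=O(1)$, so $c\Phi-1\le0$ once $c$ is small enough.

*Half of all block lengths.* Put $k=\min(N,D)$. For every $K$ we have $\Phi=O(\min\{k,\psi(k)\})$. This follows from (12) if $N\le D$, and from $\Phi\le\ln D+\sqrt D$ if $N>D$.

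Let $h=\lfloor k/C_2\rfloor$. If $h<8$, then $\Phi=O(1)$ and the claim is again trivial. Otherwise at least half of the residues of $K$ modulo $h$ satisfy $\{K/h\}\in[\frac18,\frac34]$. For these, (11) gives $K\epsilon=\Omega(\Phi)$.

### C. Proof of (c)

Fix an ordering of the receivers for each tree. The assignments whose rates are nonincreasing in these orderings form a rational polytope, on which every load (1) is linear. For given $N$ and $D$, finitely many such polytopes cover all assignments, and they do not depend on the topology.

Let $K$ be a common multiple of the denominators of all their vertices. Then $Kx$ is a convex combination of feasible integer arrays that respect the same orderings as $x$. By linearity and Lemma 1, the overhead is zero. ■

## Appendix IV: Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* The discrepancy of the sets is $\min_\chi\max_d|\chi(R_d)|$. We use two known facts.

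- Any $D$ sets on $a\le D$ points have discrepancy $O(\sqrt{a\ln(2D/a)})=O(\psi(a))$ [16].
- If every restriction of a system of $D$ sets to at most $D$ points has discrepancy at most $B$, then the system has discrepancy at most $2B$ [12, Ch. 4].

We may therefore assume that there are $a\le D$ points and that $k<D$.

Put $\lambda^2=4\ln(8D^2/k^2)$. For a uniform coloring $\chi$, let $\xi_d$ be the integer nearest to $\chi(R_d)/(2\lambda\sqrt k)$, with ties broken by a fixed rule. Hoeffding's inequality gives $P(|\xi_d|\ge j)\le2e^{-j^2\lambda^2/2}$ for $j\ge1$.

Use $-p\ln p\le\sqrt p$ for the nonzero values of $\xi_d$, and $-p\ln p\le1-p$ for the value zero. This bounds the entropy of $\xi_d$ by $4e^{-\lambda^2/4}$. The vector $(\xi_d)_d$ thus has entropy at most $\eta=k^2/(2D)$. It is therefore constant on a set $\mathcal C$ of colorings of probability at least $e^{-\eta}$.

Let $f(\chi)$ be the Hamming distance from $\chi$ to $\mathcal C$. The bounded differences inequality gives

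$$e^{-\eta}\le P(f=0)\le e^{-2(\mathbf Ef)^2/a},$$

so $\mathbf Ef\le k/2$. Hence $f(\chi)+f(-\chi)\le k$ for some $\chi$, and some $\chi',\chi''\in\mathcal C$ agree on at most $k$ points.

The partial coloring $(\chi'-\chi'')/2$ has imbalance at most $\lambda\sqrt k=O(\psi(k))$ on every set. It leaves at most $k$ points uncolored, and the first fact colors them at a further cost of $O(\psi(k))$. ■

*Proof of Lemma 6.* Fix $z$ and put $V=\sum_o|z_o-\bar z|$. Generate a uniform set $S$ of size $h$ by choosing a uniform perfect matching and then a random member of each pair. Then

$$z(S)-h\bar z=\sum_{i=1}^h\sigma_ia_i,$$

where the $\sigma_i$ are independent fair signs and $a_i$ is half the absolute difference within pair $i$.

The triangle inequality gives $\sum_ia_i\le V/2$. The mean absolute difference of two distinct random coordinates is at least that of two independent ones, which is at least $V/(2h)$. Hence $\mathbf E\sum_ia_i\ge V/4$. It follows that $\sum_ia_i\ge V/8$ with probability at least $1/3$.

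Condition on such a matching, and split the pairs into $r$ groups of size at most $2h/r$. The signed sum $X$ of a group is symmetric and satisfies $\mathbf EX^4\le3(\mathbf EX^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32$,

$$X\le-\tfrac12\sqrt{\mathbf EX^2}\le-\tfrac12\sqrt{\tfrac r{2h}}\sum_{i\text{ in the group}}a_i .$$

The groups are independent. So with probability at least $\delta=\frac13(3/32)^r$,

$$z(S)\le h\bar z-\frac V{16}\sqrt{\frac r{2h}} .$$

This event says that the indicator vector of $S$ lies in a halfspace of $\mathbb R^{2h}$. Halfspaces have VC dimension $2h+1$. By the $\varepsilon$-net theorem [13, Ch. 10], some $O((h/\delta)\ln(1/\delta))$ points of the support meet every halfspace of probability at least $\delta$. These points form a family $\mathcal S$ that works for all $z$ at once. Its size is at most $hC_2^r$ for a suitable integer $C_2$. ■
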